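\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fa}{f^*_{\mathrm{adv}}}
\newcommand{\fm}{f^*_{\mathrm{smix}}}
\allowdisplaybreaks

\begin{document}

\title{Fair Robustness via Domain Mixup\\ for Log-Concave Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adversarial training can leave one class much less robust than another. Zhong and Tandon proposed to counter this by training on convex combinations of samples from the same class. Their guarantee concerns two isotropic Gaussian classes of equal variance, and it measures risk on the mixed samples. In this paper, we prove a guarantee on the original test distribution. It holds for Gaussian data in every dimension, and for all elliptical data with a positive log-concave density in dimension $d\ge20$. For two balanced classes with arbitrary means and covariances, any perturbation norm and any mixing weights, we show that mixup moves both class-wise risks of the optimal linear classifier toward the minimax risk. Unbalanced classes are covered when the covariances are proportional and the trained classifier is not constant. For all priors and covariances, averaging $k$ samples leaves a disparity of $O(1/k+1/\sqrt{kd})$. The main tool is a likelihood ratio version of Proschan's peakedness inequality. Counterexamples show that the conditions on the dimension, the prior and the classifier cannot be removed.
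\end{abstract}

\section{Introduction}
Small, carefully chosen changes to an input can alter the prediction of an accurate classifier \cite{szegedy,goodfellow}. The standard defense is adversarial training (AT) \cite{madry,trades}, which minimizes the expected loss under worst case perturbations. This objective averages over the classes, and the resulting model often protects some classes far better than others \cite{xu,benz,nanda}. Since an attacker is free to target the weakest class, such a model is less safe than its average risk suggests. This is known as the \textit{fair robustness} problem.

Most theory for this problem uses linear classifiers on two Gaussian classes. Xu et al.\ \cite{xu} trace the disparity to unequal class variances, and Ma et al.\ \cite{ma} study its growth with the perturbation radius. The works \cite{dobriban,hu} analyze unequal priors, and \cite{hu} allows a general common covariance as well as stable distributions. Among the remedies, \cite{lee} adapts weights and margins to each class, and \cite{longtail} shows that suitably tuned class dependent radii cancel the effect of unequal priors in an isotropic Gaussian model.

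The closest work to ours is that of Zhong and Tandon \cite{zt}. They apply mixup \cite{mixup} within each class, a remedy that needs no class dependent tuning, and call it \textit{domain mixup}. For isotropic Gaussian classes with means along the all-ones vector and an $\ell_\infty$ adversary, they compute class-wise risks and conclude that the disparity decreases when the two variances are equal. Those risks are evaluated on mixed samples, which are less noisy than the inputs seen at test time. The analysis also rests on a special property of Gaussian noise, namely that mixing only rescales it.

\textbf{Main Contributions}
We show that domain mixup improves fairness on the unmixed test distribution, and that it does so without Gaussianity, isotropy or equal variances. Our first result states that, for rotation invariant log-concave noise in dimension at least $20$, mixing makes every projection more concentrated in the likelihood ratio order. The classical results \cite{proschan,olkin} give only a stochastic order, which we show is insufficient here. We deduce that mixup lowers both the disparity and the worst class risk. We then bound the rate at which it approaches the minimax risk, and we give three settings in which it makes the disparity worse. The conclusion of \cite{zt} is recovered as a special case.

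\section{Preliminaries and Problem Statement}
We study binary classification with inputs $x\in\R^d$ and labels $y\in\{+1,-1\}$. The Euclidean norm is $|\cdot|$. The adversary uses an arbitrary norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$. Let $\mathcal{C}_d$ be the set of random vectors in $\R^d$ whose density is positive, log-concave and rotation invariant. It contains, for example, the densities proportional to $e^{-|z|^q}$ for all $q\ge1$.

\begin{definition}\label{def:data} (Data Distribution)
The label is $+1$ with probability $\alpha\in(0,1)$ and $-1$ with probability $\beta=1-\alpha$. Given $y=\pm1$, the input is
\[
x=\mu_\pm+\Sigma_\pm^{1/2}Z,
\]
where $\mu_\pm\in\R^d$, the matrices $\Sigma_\pm$ are positive definite, and $Z\in\mathcal{C}_d$ has identity covariance. The data are \emph{admissible} if $d\ge20$ or if $Z$ is Gaussian.
\end{definition}

We write $p$ for the density of one coordinate of $Z$, and $Q(t)=\int_t^\infty p$. The standard normal density and c.d.f.\ are $\phi$ and $\Phi$.

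\vspace{5pt}
\noindent\textbf{Adversarial Training Classifier}
Fix a radius $\epsilon$ with $0\le2\epsilon<\|\mu_+-\mu_-\|$. The class-wise risks of a classifier $f$ are
\[
R^{\pm1}(f)=\mathbb{P}\big(\exists x':\|x'-x\|\le\epsilon,\ f(x')\ne y\ \big|\ y=\pm1\big).
\]
As in \cite{xu,ma,zt}, we use linear classifiers $f(x)=\mathrm{sign}(\langle w,x\rangle+b)$, and we include the two constant ones. We let $\fa$ be any minimizer of $\alpha R^{+1}+\beta R^{-1}$. Taking $\epsilon=0$ gives natural training and natural risk, so each result below covers that case too.

For $w\ne0$, put $\sigma_\pm(w)=(w^\top\Sigma_\pm w)^{1/2}$. By rotation invariance, $R^{+1}(f)=Q(a)$ and $R^{-1}(f)=Q(c)$, where the \textit{margins} are
\begin{align*}
a&=\big(\langle w,\mu_+\rangle+b-\epsilon\|w\|_*\big)/\sigma_+(w),\\
c&=\big(-\langle w,\mu_-\rangle-b-\epsilon\|w\|_*\big)/\sigma_-(w).
\end{align*}
With $D(w)=\langle w,\mu_+-\mu_-\rangle-2\epsilon\|w\|_*$, varying $b$ traces out the line
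\begin{equation}\label{eq:line}
\sigma_+(w)\,a+\sigma_-(w)\,c=D(w).
\end{equation}
Minimizers exist because the risks extend continuously to the compact set $\{|w|=1\}\times[-\infty,\infty]$.

\vspace{5pt}
\noindent\textbf{Domain Mixup Classifier}
Let $\lambda=(\lambda_1,\dots,\lambda_k)$ be nonnegative weights with sum one, at least two of them nonzero. A mixed sample is $x_{\mathrm{smix}}=\sum_i\lambda_ix_i$, where the $x_i$ are independent samples of one class, and it carries the label of that class. The weights may be fixed, or drawn independently of the data, as with the Beta weights of \cite{mixup}. For fixed weights we set $g=\sum_i\lambda_i^2<1$.

Let $p_\lambda$ and $Q_\lambda$ be the density and tail function of one coordinate of $\sum_i\lambda_iZ_i$, where the $Z_i$ are independent copies of $Z$. The risks on mixed samples are $\widetilde R^{+1}(f)=Q_\lambda(a)$ and $\widetilde R^{-1}(f)=Q_\lambda(c)$. We let $\fm$ be any minimizer of $\alpha\widetilde R^{+1}+\beta\widetilde R^{-1}$.

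\vspace{5pt}
\noindent\textbf{Quantifying Class-wise Discrepancy}
Let $R_{\max}(f)$ and $R_{\min}(f)$ be the larger and the smaller of $R^{\pm1}(f)$. The disparities on test samples and on mixed samples are
\[
\Delta=R_{\max}-R_{\min},\qquad\widetilde\Delta=|\widetilde R^{+1}-\widetilde R^{-1}|.
\]
Our benchmark is the minimax linear rule, which goes back to \cite{anderson} in the Gaussian case. Define
\[
m=\max_{w\ne0}\frac{D(w)}{\sigma_+(w)+\sigma_-(w)}>0,\qquad R^*=Q(m).
\]
By \eqref{eq:line}, every linear classifier has $\min(a,c)\le m$, and some classifier $f_0$ has $a=c=m$. Hence $R^*=\min_fR_{\max}(f)$.

We recall two earlier results in this notation.

\begin{proposition}\label{prop:zt} \cite{zt} (Risk on Mixed Samples)
Let $Z$ be Gaussian, let $\Sigma_\pm=\sigma^2I$, and let $\mu_\pm$ be multiples of the all-ones vector. Take the $\ell_\infty$ norm and two fixed weights. Then
\[
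\widetilde R^{\pm1}(\fm)=\Phi\left(\frac{-M/2\mp g\kappa/M}{\sqrt g}\right),
\]
where $M=\sqrt d\,(\|\mu_+-\mu_-\|_\infty-2\epsilon)/\sigma$ and $\kappa=\log(\alpha/\beta)$.
\end{proposition}

From this, \cite{zt} concludes that $\widetilde\Delta(\fm)\le\Delta(\fa)$. The derivation there drops the common term $M/2$ inside $\Phi$, which changes the value of the difference. The inequality is nevertheless true, as Corollary \ref{cor:gauss} shows. For unequal variances, \cite{zt} gives risk formulas but no comparison.

\begin{proposition}\label{prop:proschan} \cite{proschan} (Peakedness)
If $X_1,\dots,X_k$ are i.i.d.\ with an even log-concave density, then $\mathbb{P}(\sum_i\lambda_iX_i>t)\le\mathbb{P}(X_1>t)$ for all $t\ge0$.
\end{proposition}

\noindent\textbf{Problem Statement}
Proposition \ref{prop:proschan} says that mixed samples are easier to classify, so a small value of $\widetilde\Delta$ need not reflect a fairer classifier. We therefore compare $\fm$ and $\fa$ on the same unmixed distribution, and ask when mixup lowers $\Delta$ and $R_{\max}$.

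\section{Main Results and Discussion}
We begin with the effect of mixing on the noise (Theorem \ref{thm:lr}), and from it derive the fairness guarantee (Theorem \ref{thm:main}). We then give closed forms for Gaussian data (Corollary \ref{cor:gauss}), a convergence rate (Theorem \ref{thm:rate}) and counterexamples (Theorem \ref{thm:limits}).

\begin{theorem}\label{thm:lr} (Likelihood Ratio Peakedness)
For admissible data and any mixing weights, $p_\lambda(t)/p(t)$ is strictly decreasing on $[0,\infty)$.
\end{theorem}

The proof is in Appendix \ref{app:lr}.

\begin{remark}
A decreasing density ratio implies $Q_\lambda\le Q$ on $[0,\infty)$, so Theorem \ref{thm:lr} strengthens Proposition \ref{prop:proschan} for admissible data. The stronger order matters because the optimal bias balances two densities, and tail bounds do not control these. The theorem is exact in each fixed dimension. It includes the far tails and weights arbitrarily close to $(1,0,\dots,0)$.
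\end{remark}

We can now state our main result.

\begin{theorem}\label{thm:main} (Fair Robustness on Test Data)
Consider admissible data, any norm and any mixing weights. Suppose that either
\begin{itemize}
\item[(i)] $\alpha=1/2$, with $\Sigma_+$ and $\Sigma_-$ arbitrary; or
\item[(ii)] $\alpha$ is arbitrary, $\Sigma_-$ is a multiple of $\Sigma_+$, and $\fm$ is not constant.
\end{itemize}
Then
\begin{equation}\label{eq:chain}
\begin{split}
R_{\min}(\fa)&\le R_{\min}(\fm)\le R^*\\
&\le R_{\max}(\fm)\le R_{\max}(\fa).
\end{split}
\end{equation}
Moreover, $\Delta(\fm)<\Delta(\fa)$ unless both are zero. The classifier $\fm$ is never constant when $R_{\max}(\fa)\le1/2$.
\end{theorem}

The proof is in Appendix \ref{app:main}.

\begin{remark}
By \eqref{eq:chain}, mixup never harms the weaker class, however strong the mixing. The price is paid by the stronger class and by the average risk, which $\fa$ minimizes by definition. In case (i), the two classifiers may use different directions $w$, and neither needs to be unique.
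\end{remark}

\begin{corollary}\label{cor:gauss} (Gaussian Data)
Let $Z$ be Gaussian, let $\Sigma_\pm=\sigma_\pm^2\Sigma$, and fix the weights. Suppose that $\fa$ is not constant. Put $D=\max\{D(w):w^\top\Sigma w=1\}$, $\kappa=\log\frac{\alpha\sigma_-}{\beta\sigma_+}$ and
\[
M_g=\frac{D+\sqrt{D^2+2g\kappa(\sigma_-^2-\sigma_+^2)}}{\sigma_++\sigma_-}.
\]
Then $\fm$ is not constant, \eqref{eq:chain} holds, and
\begin{equation}\label{eq:closed}
R^{\pm1}(\fm)=\Phi\left(-\frac{M_g}{2}\mp\frac{g\kappa}{M_g}\right).
\end{equation}
The risks of $\fa$ are given by \eqref{eq:closed} with $g=1$. In addition, $\widetilde\Delta(\fm)\le\Delta(\fa)$.
\end{corollary}

The proof is in Appendix \ref{app:gauss}.

\begin{remark}
The last assertion is the inequality of \cite{zt}, now for unequal variances, general means, a general $\Sigma$ and any norm. Table \ref{tab:example} shows why the test risks need a separate analysis. Both risks on mixed samples lie below $R^*$, so no linear classifier attains them on actual inputs.
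\end{remark}

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
 & Class $+1$ & Class $-1$ & Gap\\
\hline
AT & 0.067 & 0.309 & 0.242\\
Mixup, $k=2$ & 0.106 & 0.227 & 0.121\\
Mixup, $k=10$ & 0.147 & 0.171 & 0.024\\
Minimax rule $f_0$ & 0.159 & 0.159 & 0\\
\hline
Mixup, $k=2$, on mixed data & 0.039 & 0.144 & 0.106\\
\hline
\end{tabular}
\vspace{4pt}
\caption{Risks for $\sigma_\pm=1$, $D=2$, $\kappa=1$ and equal weights. The first four rows are test risks. The last row is Proposition \ref{prop:zt}.}
\label{tab:example}
\end{table}

The next result needs neither (i) nor (ii). Let
\[
\kappa(w)=\log\frac{\alpha\sigma_-(w)}{\beta\sigma_+(w)},\qquad\bar\kappa=\max_{w\ne0}|\kappa(w)|.
\]

\begin{theorem}\label{thm:rate} (Convergence to the Minimax Risk)
Consider admissible data with any prior and any covariances. Let $\delta=0$ for Gaussian data and $\delta=1/(d-4)$ otherwise. For fixed weights with $g<m^2\min(\alpha,\beta)$,
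\[
R_{\max}(\fm)-R^*\le\Delta(\fm)\le2\bar\kappa\left(\frac gm+2\sqrt{g\delta}\right).
\]
\end{theorem}

The proof is in Appendix \ref{app:rate}.

\begin{remark}
Equal weights give $g=1/k$. For fixed $m$ and $\bar\kappa$, the bound is then $O(1/k+1/\sqrt{kd})$. For Gaussian data it is $O(1/k)$, and \eqref{eq:closed} with $\kappa\ne0$ shows that this order is attained. Mixing pairs always has $g\ge1/2$, so larger groups are needed to remove the disparity.
\end{remark}

\begin{theorem}\label{thm:limits} (When Mixup Hurts)
\begin{itemize}
\item[(a)] For each $d\le3$, there are data as in Definition \ref{def:data} that satisfy (ii), for which $\lambda=(\frac12,\frac12)$ strictly increases both $\Delta$ and $R_{\max}$.
\item[(b)] For each $\alpha\ne1/2$, there are Gaussian classes in $\R^2$, an $\ell_\infty$ radius and two fixed weights for which neither classifier is constant and mixup strictly increases both $\Delta$ and $R_{\max}$.
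\item[(c)] If training ranges over all measurable classifiers, there are balanced isotropic Gaussian classes for which $\Delta(\fa)\to0$ and $\Delta(\fm)\to1$ as $d\to\infty$, with $\lambda=(\frac12,\frac12)$.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:limits}.

\begin{remark}
Proposition \ref{prop:proschan} applies to the data in (a), so peakedness alone does not yield fairness. By (b), $\alpha=1/2$ is the only prior for which \eqref{eq:chain} holds for all covariances. One can always reach this case by sampling the two classes equally often in both training procedures. Part (c) shows that the guarantee does not automatically pass to richer models.
\end{remark}

\section{Conclusion}
We showed that domain mixup improves the worst class risk and the class-wise disparity of linear classifiers on test data, for a nonparametric family of elliptical distributions and any perturbation norm. The reason is that mixing concentrates the noise in the likelihood ratio order. Our results concern population minimizers of the $0/1$ loss for two classes. We have not optimized the threshold $d\ge20$, and dimensions $4$ to $19$ remain open for non-Gaussian data.

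\appendices

\section{Proof of Theorem \ref{thm:lr}}\label{app:lr}
It suffices to treat fixed weights. For random weights, $p_\lambda$ is an average of the densities for fixed weights. These are bounded by $kp(0)$, so the average is also finite and continuous. For Gaussian data, $p_\lambda$ is the $\mathcal{N}(0,g)$ density and the claim is immediate. We therefore assume $d\ge20$ and put $\delta=1/(d-4)\le1/16$.

We use Pr\'ekopa's theorem that marginals and convolutions of log-concave functions are log-concave \cite{prekopa}. In particular, $\mathcal{C}_d$ is closed under positive scaling and independent sums. Log-concave densities decay exponentially, which justifies the integrations by parts below.

For a vector in $\mathcal{C}_d$, of any variance, let $h_n(r)$ be the density of its first $n$ coordinates at a point of norm $r$. Polar coordinates give $h_n(r)=2\pi\int_r^\infty t\,h_{n+2}(t)\,dt$, so
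\begin{equation}\label{eq:descent}
h_n'(r)=-2\pi r\,h_{n+2}(r),\qquad n\le d-2.
\end{equation}
Define
\[
\tau(r)=\frac{h_1(r)}{2\pi h_3(r)},\qquad\rho(t)=\frac{t}{\tau(|t|)}.
\]
By \eqref{eq:descent}, $\rho$ is the score $-p'/p$ of one coordinate. It is odd, nondecreasing, and positive on $(0,\infty)$. The function $\tau$ is the Stein kernel \cite{stein,mijoule} of the first three coordinates, meaning that on $\R^3$
\begin{equation}\label{eq:stein}
\nabla\big[\tau(|x|)h_3(|x|)\big]=-x\,h_3(|x|).
\end{equation}
For a Gaussian vector $\tau$ is constant. The following lemma shows that it always varies slowly.

\begin{lemma}\label{lem:tau}
Take a vector in $\mathcal{C}_d$ whose coordinates have variance $v$. For all $r,s\ge0$,
\begin{align}
|\tau(r)-\tau(s)|&\le\delta|r^2-s^2|,\label{eq:lip}\\
0\le-h_3'(r)/h_3(r)&\le(1+2\delta)\,r/\tau(r),\label{eq:score3}\\
|v-\tau(s)|&\le\delta(3v+s^2).\label{eq:var}
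\end{align}
\end{lemma}

\begin{proof}
We first recall a classical moment inequality \cite{kpb}. Let $G_0$ be positive, continuous, integrable and log-concave on $[0,\infty)$, and let $G_j(t)=\int_t^\infty G_{j-1}$. Each $G_j$ is log-concave by Pr\'ekopa's theorem. Since $G_j'=-G_{j-1}$, the inequality $(\log G_{j+1})''(0)\le0$ reads
\begin{equation}\label{eq:moment}
G_{j-1}(0)\,G_{j+1}(0)\le G_j(0)^2,\qquad j\ge1.
\end{equation}
Here $G_j(0)=I_j/(j-1)!$, where $I_j=\int_0^\infty t^{j-1}G_0(t)\,dt$.

Apply this to $G_0(t)=h_d(\sqrt{r^2+t^2})$, which is the restriction of a log-concave density to a ray. The Cauchy--Schwarz inequality and \eqref{eq:moment} give
\[
1\le\frac{I_{d-1}I_{d-5}}{I_{d-3}^2}\le\frac{(d-2)(d-3)}{(d-4)(d-5)}.
\]
Now $h_n(r)=\gamma_{d-n}I_{d-n}$, where $\gamma_j$ is the area of the unit sphere in $\R^j$. Since $\gamma_{j+2}=2\pi\gamma_j/j$, we have $\gamma_{d-1}\gamma_{d-5}/\gamma_{d-3}^2=(d-5)/(d-3)$. Thus $\xi=h_1h_5/h_3^2$ satisfies
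\[
1-\frac2{d-3}\le\xi(r)\le1+\frac2{d-4}.
\]
By \eqref{eq:descent}, $\tau'(r)=r(\xi(r)-1)$ and $-h_3'/h_3=r\xi/\tau$. This proves $|\tau'(r)|\le2\delta r$, and with it \eqref{eq:lip} and \eqref{eq:score3}.

Finally, let $X$ be one coordinate, with density $p$. Since $tp(t)=-\tau(|t|)p'(t)$, integration by parts gives
\[
v=\E\big[\tau(|X|)+|X|\tau'(|X|)\big].
\]
Hence $|v-\tau(s)|\le\delta\,\E|X^2-s^2|+2\delta v$, which implies \eqref{eq:var}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lr}]
From now on, $\rho$ and $\tau$ refer to $Z$, and $\rho_\lambda$ and $\tau_\lambda$ refer to $\sum_i\lambda_iZ_i$. We must show that $\rho_\lambda(s)>\rho(s)$, or equivalently $\tau_\lambda(s)<\tau(s)$, for each $s>0$.

We use induction on the number of nonzero weights. Let $\lambda_1$ be the largest weight and write
\[
\sum_i\lambda_iZ_i=\lambda_1Z_1+(1-\lambda_1)W.
\]
Then $W\in\mathcal{C}_d$ is independent of $Z_1$, and $\rho_W(s)\ge\rho(s)$. This is an equality when there are two nonzero weights, and it follows from the induction hypothesis otherwise. The quantity $s\rho(s)$ is unchanged when $Z$ and $s$ are rescaled together. We distinguish three cases.

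\vspace{3pt}
\noindent\textit{Case 1: $s\rho(s)\ge2$.}
Rescale so that $\rho(s)=1$, and hence $s\ge2$. Name the first coordinates of $Z_1$ and $W$ as $A$ and $B$, in the order for which the mixed coordinate is $S=(A+\theta B)/(1+\theta)$ with $0<\theta\le1$. Both scores $\rho_A,\rho_B$ are at least $1$ on $[s,\infty)$.

Let $\chi$ be the odd function that equals $\min(1,\rho_A,\rho_B)$ on $[0,\infty)$. Since $\tau_A(s),\tau_B(s)\le s$, \eqref{eq:lip} gives, for $0\le z\le1$,
\begin{equation}\label{eq:chi}
\chi(s-z)\ge\frac{s-z}{s+2\delta sz}\ge1-\frac{5z}8.
\end{equation}

Write $\E_s$ for expectation given $S=s$. We differentiate the convolution in each of its two factors, as in \cite{blachman}. This gives $\E_s\rho_A(A)=\rho_\lambda(s)/(1+\theta)$ and $\E_s\rho_B(B)=\theta\rho_\lambda(s)/(1+\theta)$, so
\[
\rho_\lambda(s)=\E_s[\rho_A(A)+\rho_B(B)].
\]
The conditional density of $B$ at $t$ is proportional to $p_B(t)\,p_A((1+\theta)s-\theta t)$. For $t\ge0$, it is at least as large at $t$ as at $-t$. So any odd function of $B$ that is nonnegative on $[0,\infty)$ has nonnegative conditional mean, and the same is true for $A$. Since $\max(A,B)\ge s$, we obtain
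\[
\rho_\lambda(s)\ge\E_s[\chi(A)+\chi(B)]=1+\E_s\chi(\min(A,B)).
\]
It remains to show that the last expectation is positive.

On the event $|B|\le s$ the minimum is $B$, and this event contributes a nonnegative amount by the observation on odd functions. Otherwise $B=\pm(s+z/\theta)$ for some $z>0$. With the plus sign, the minimum is $A=s-z$. With the minus sign, the minimum is $B$, while $\chi(B)=-1$ and $A=s+2\theta s+z$. Put $q=p_A/p_A(s)$ and $\omega(z)=p_B(s+z/\theta)$. The event $|B|>s$ then contributes a positive multiple of
\[
T=\int_0^\infty\omega(z)\big[(\chi q)(s-z)-q(s+2\theta s+z)\big]dz.
\]
The score bounds on $[s,\infty)$ imply, for $z,t\ge0$,
\begin{equation}\label{eq:decay}
q(s+t)\le e^{-t},\qquad\omega(z+t)\le e^{-t/\theta}\omega(z).
\end{equation}
Let $L=\int_0^\infty\omega(z)e^{-z}dz$. By \eqref{eq:decay} and $s\ge2$, the second term of $T$ contributes at least $-e^{-4\theta}L$. The first term over $z>2s$ contributes
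\[
-\int_0^\infty\omega(2s+t)\,q(s+t)\,dt\ge-e^{-4/\theta}L.
\]
For the first term over $[0,2s]$, pair $z$ with $2s-z$. Since $\chi q$ is odd, this part equals
\begin{multline}\label{eq:pair}
\int_0^s\big(\omega(z)-\omega(2s-z)\big)(\chi q)(s-z)\,dz\\
\ge(1-e^{-2/\theta})\int_0^1\omega(z)(\chi q)(s-z)\,dz.
\end{multline}
For $z\in[0,1]$, integrating \eqref{eq:chi} gives $q(s-z)\ge\exp(z-5z^2/16)\ge1+z/2$. Hence
\[
(\chi q)(s-z)\ge(1-5z/8)(1+z/2)\ge1-z/2.
\]
The function $\zeta(z)=(1-z/2)\mathbf{1}\{z\le1\}-e^{-z}$ is nonnegative on $[0,1]$ and negative afterwards, and $\int_0^\infty\zeta(z)e^{-z}dz=\frac12-\frac12=0$. By \eqref{eq:decay}, $\omega(z)e^z$ is nonincreasing, so $\int_0^\infty\omega\zeta\ge0$. The last integral in \eqref{eq:pair} is therefore at least $L$. Altogether,
\[
T\ge\big(1-e^{-4\theta}-e^{-2/\theta}-e^{-4/\theta}\big)L.
\]
We have $1-e^{-4\theta}\ge4\theta/(1+4\theta)\ge4\theta/5$, and $e^{-2/\theta}+e^{-4/\theta}\le\theta/2+\theta/4$. So $T\ge\theta L/20>0$, and $\rho_\lambda(s)>1$.

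\vspace{3pt}
\noindent\textit{Case 2: $s\rho(s)<2$ and $\lambda_1\le1/2$.}
Rescale so that $\tau(s)=1$, and hence $s^2<2$. By \eqref{eq:var}, the coordinate variance $v$ of $Z$ satisfies
\[
v\le\frac{1+\delta s^2}{1-3\delta}\le\frac{18}{13}.
\]
The mixed vector has coordinate variance $gv$, and $g\le\lambda_1\le1/2$. Applying \eqref{eq:var} to it gives
\[
\tau_\lambda(s)\le(1+3\delta)gv+\delta s^2\le\frac{19}{16}\cdot\frac9{13}+\frac18=\frac{197}{208}<1.
\]

\vspace{3pt}
\noindent\textit{Case 3: $s\rho(s)<2$ and $\lambda_1>1/2$.}
Again rescale so that $\tau(s)=1$ and $s^2<2$. Now let $A$ and $B$ be the first \emph{three} coordinates of $Z_1$ and $W$, respectively, with densities $h_A,h_B$ on $\R^3$. Then $\tau_A(s)=1$ and $\tau_B(s)\le1$. Put $\theta=(1-\lambda_1)/\lambda_1\in(0,1)$ and $S=(A+\theta B)/(1+\theta)$. Fix $u\in\R^3$ with $|u|=s$, and write $\E_u$ for expectation given $S=u$.

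We use the standard addition rule for Stein kernels. If two densities $h,\hat h$ satisfy \eqref{eq:stein} with kernels $\tau,\hat\tau$, then $(\tau h)*\hat h+h*(\hat\tau\hat h)$ has gradient $-x\,(h*\hat h)(x)$ and vanishes at infinity. It therefore equals $h*\hat h$ times the kernel of $h*\hat h$. Since $\tau_{tA}(tr)=t^2\tau_A(r)$, this yields
\begin{equation}\label{eq:add}
(1+\theta)^2\tau_\lambda(s)=\E_u\big[\tau_A(|A|)+\theta^2\tau_B(|B|)\big].
\end{equation}
Let $Y=B-u$, so that $A=u-\theta Y$. Then $|A|^2-s^2=\theta U_1$ and $\theta^2(|B|^2-s^2)=\theta U_2$, where
\[
U_1=\theta|Y|^2-2\langle u,Y\rangle,\qquad U_2=\theta|Y|^2+2\theta\langle u,Y\rangle.
\]
Because $2|\langle u,Y\rangle|\le|Y|^2+s^2$, both $|U_1+U_2|$ and $|U_1-U_2|$ are at most $2(|Y|^2+s^2)$. So is their maximum, $|U_1|+|U_2|$. From \eqref{eq:lip} and \eqref{eq:add},
\begin{equation}\label{eq:bulk}
(1+\theta)^2\tau_\lambda(s)\le1+\theta^2+2\theta\delta\,\big(\E_u|Y|^2+s^2\big).
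\end{equation}

To bound the second moment, note that the conditional density of $B$ is proportional to $h_B(x)\,h_A((1+\theta)u-\theta x)$. Let $\varrho(r)$ be the radial score $-h_3'(r)/h_3(r)$ of $A$. Integration by parts with \eqref{eq:stein} gives
\[
\E_u\langle Y,B\rangle=\E_u\Big[\tau_B(|B|)\Big(3+\varrho(|A|)\frac{\langle u-A,A\rangle}{|A|}\Big)\Big].
\]
The term after the $3$ is at most $\varrho(|A|)(s-|A|)$, which is nonpositive if $|A|\ge s$. For $r\le s$, \eqref{eq:lip} and \eqref{eq:score3} give
\[
\varrho(r)(s-r)\le\frac{1+2\delta}{1-\delta s^2}\cdot\frac{s^2}4\le\frac9{14}<1.
\]
Put $N=\E_u|B-u/2|^2=\E_u\langle Y,B\rangle+s^2/4$, which is finite. We have shown that $N\le4\,\E_u\tau_B(|B|)+\frac12$. Next,
\begin{equation}\label{eq:tri}
\max(|B|^2,|Y|^2)\le\big(|B-\tfrac u2|+\tfrac s2\big)^2\le\tfrac43|B-\tfrac u2|^2+s^2.
\end{equation}
The right side also bounds $\big||B|^2-s^2\big|$. By \eqref{eq:lip}, it follows that $\E_u\tau_B(|B|)\le\frac98+\frac N{12}$. Thus $N\le5+N/3$, that is, $N\le15/2$. Now \eqref{eq:tri} gives $\E_u|Y|^2+s^2\le14<1/\delta$, and \eqref{eq:bulk} gives $\tau_\lambda(s)<1$. This finishes the induction.
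\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{proof}
\textit{Step 1: properties of minimizers.}
This step uses neither (i) nor (ii). By the definition of $R^*$, we have $R_{\max}(\fm)\ge R^*$. If both margins of $\fm$ were below $m$, then $f_0$ would have a smaller mixed risk. Hence
\begin{equation}\label{eq:middle}
R_{\min}(\fm)\le R^*\le R_{\max}(\fm).
\end{equation}

Suppose that $\fm$ is not constant and has parameters $(w,b)$ and margins $(a,c)$. The derivative of its objective in $b$ vanishes, so
\begin{equation}\label{eq:foc}
p_\lambda(c)/p_\lambda(a)=e^{\kappa(w)}.
\end{equation}
We also have $Q_\lambda(a)+Q_\lambda(c)<1$. For $\alpha\ne\beta$, this holds because both terms are positive and the objective is at most $\min(\alpha,\beta)$, the value of a constant classifier. For $\alpha=\beta$, the objective is at most $Q_\lambda(m)<1/2$, which also shows that no minimizer is constant in that case. By symmetry of $p_\lambda$, we get $a+c>0$, and therefore
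\begin{equation}\label{eq:sum}
R^{+1}+R^{-1}<1.
\end{equation}
Since $p_\lambda$ is even and strictly decreasing on $[0,\infty)$, \eqref{eq:foc} and $a+c>0$ show that $a-c$ has the sign of $\kappa(w)$. This paragraph applies equally to $\fa$, with $p$ in place of $p_\lambda$.

\textit{Step 2: comparison.}
Under (i) or (ii), $\fm$ is not constant. If $\fa$ is constant, its risks are $0$ and $1$, and both \eqref{eq:chain} and strictness follow from \eqref{eq:middle}. So assume that it is not.

Let $r_1\le r_2$ be the test risks of $\fa$, and $r_1'\le r_2'$ those of $\fm$. There are priors $\pi_1,\pi_2$ such that $\pi_1$ belongs to the smaller risk and $\pi_2$ to the larger, for both classifiers. Under (i), both priors are $1/2$. Under (ii), $\kappa(w)$ does not depend on $w$, so the two classifiers favor the same class by Step 1.

The rest is a single crossing argument in the spirit of \cite{milgrom}. The increasing map $\psi=Q_\lambda\circ Q^{-1}$ takes a test risk to the corresponding mixed risk. Its derivative is $\psi'(r)=(p_\lambda/p)(Q^{-1}(r))$. By Theorem \ref{thm:lr}, this is a strictly decreasing function of $|r-1/2|$. The optimality of $\fa$ and of $\fm$ gives, respectively,
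\begin{align}
\pi_1(r_1-r_1')&\le\pi_2(r_2'-r_2),\label{eq:opt1}\\
\pi_2\big(\psi(r_2')-\psi(r_2)\big)&\le\pi_1\big(\psi(r_1)-\psi(r_1')\big).\label{eq:opt2}
\end{align}
By \eqref{eq:opt1}, $r_1'<r_1$ implies $r_2'>r_2$. By \eqref{eq:opt2}, the converse holds. So if \eqref{eq:chain} fails, then $r_1'<r_1\le r_2<r_2'$.

Let $r_i(t)=(1-t)r_i+tr_i'$. Applying \eqref{eq:sum} to both classifiers gives $r_1(t)<r_2(t)<1-r_1(t)$ for $0<t\le1$. Hence $\psi'(r_2(t))>\psi'(r_1(t))>0$. Together with \eqref{eq:opt1}, this gives
\begin{multline*}
\pi_2(r_2'-r_2)\int_0^1\psi'(r_2(t))\,dt\\
>\pi_1(r_1-r_1')\int_0^1\psi'(r_1(t))\,dt,
\end{multline*}
which contradicts \eqref{eq:opt2}. This proves \eqref{eq:chain}.

\textit{Step 3: strictness.}
If the two disparities are equal, then $r_i'=r_i$ for $i=1,2$, so $\fm$ minimizes both objectives. Its margins then satisfy \eqref{eq:foc} for both $p_\lambda$ and $p$. Thus $(p_\lambda/p)(a)=(p_\lambda/p)(c)$, and Theorem \ref{thm:lr} gives $|a|=|c|$. Since $a+c>0$, we get $a=c$, and both disparities are zero.

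\textit{Step 4: the last assertion.}
The map $\psi$ is strictly convex on $[0,1/2]$ and fixes both endpoints, so $\psi(r)<r$ in between. Suppose that $R_{\max}(\fa)\le1/2$. By \eqref{eq:sum}, one risk of $\fa$ lies in $(0,1/2)$. Its mixed objective is then strictly below its unmixed objective, which is at most $\min(\alpha,\beta)$. So no constant classifier minimizes the mixed objective.
\end{proof}

\section{Proof of Corollary \ref{cor:gauss}}\label{app:gauss}
\begin{proof}
Normalize $w^\top\Sigma w=1$. A nonconstant minimizer has $D(w)=D$, since otherwise \eqref{eq:line} allows both margins to be raised. It thus lies on the line $\sigma_+a+\sigma_-c=D$.

Let $(a_1,c_1)$ be the margins of $\fa$. Because $D>0$, the point on this line with $a=\sqrt g\,a_1$ has $c>\sqrt g\,c_1$. Since $Q_\lambda(t)=\Phi(-t/\sqrt g)$, its mixed objective is strictly below the unmixed objective of $\fa$. Hence $\fm$ is not constant, and Theorem \ref{thm:main} applies.

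Along the line, the derivative of the mixed objective in $a$ has the sign of $a^2-c^2-2g\kappa$. At a minimum, this expression vanishes and has a nonnegative derivative, which means $\sigma_-a+\sigma_+c\ge0$. The identity
\[
(\sigma_-a+\sigma_+c)^2=D^2+(\sigma_-^2-\sigma_+^2)(a^2-c^2)
\]
then determines $\sigma_-a+\sigma_+c$. Adding the equation of the line gives $a+c=M_g$, and so $a-c=2g\kappa/M_g$. This is \eqref{eq:closed}. The same argument with $g=1$ applies to $\fa$.

For the last claim, let $F(M)=\Phi(t_+)-\Phi(t_-)$ with $t_\pm=M/2\pm|\kappa|/M$. Then $\Delta(\fa)=F(M_1)$ and $\widetilde\Delta(\fm)=F(M_g/\sqrt g)$. The number $M_g/\sqrt g$ is $M_1$ with $D$ replaced by $D/\sqrt g$, so it exceeds $M_1$. Finally, $t_+\ge|t_-|$ gives
\[
F'(M)=\big(t_-\phi(t_+)-t_+\phi(t_-)\big)/M\le0.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}
\begin{proof}
The first inequality follows from \eqref{eq:middle}. By symmetry and Chebyshev's inequality, the mixed objective of $f_0$ is
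\[
Q_\lambda(m)\le g/(2m^2)<\min(\alpha,\beta)/2.
\]
So $\fm$ is not constant, and both of its margins are positive. By \eqref{eq:middle}, after exchanging the classes if necessary, $0<c\le m\le a$.

Let $V=-\log p_\lambda$. By \eqref{eq:foc} and the convexity of $V$,
\begin{equation}\label{eq:secant}
\bar\kappa\ge V(a)-V(c)\ge(a-c)\,\frac{V(m)-V(0)}m.
\end{equation}
Put $\hat g=(1+3\delta)g$. The mixed coordinate has variance $g$, so \eqref{eq:var} gives $V'(t)\ge t/(\hat g+\delta t^2)$ for $t\ge0$. For Gaussian data this is an equality with $\delta=0$. We use this bound for $t\le\sqrt{\hat g/\delta}$, and the monotonicity of $V'$ for larger $t$. In both ranges,
\[
V'(t)\ge\frac{t}{\hat g+2t\sqrt{\hat g\delta}}.
\]
Hence $V(m)-V(0)\ge\frac12m^2/(\hat g+2m\sqrt{\hat g\delta})$, and \eqref{eq:secant} yields
\[
a-c\le2\bar\kappa\Big(\frac{\hat g}m+2\sqrt{\hat g\delta}\Big)\le\frac{19}8\,\bar\kappa\Big(\frac gm+2\sqrt{g\delta}\Big).
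\]
Finally, $\Delta(\fm)\le p(0)(a-c)$. Taking $G_0=p$ in \eqref{eq:moment}, we have $G_1(0)=1/2$ and $G_3(0)=1/4$, so $p(0)^2\le G_1(0)^3/G_3(0)=1/2$. The bound follows because $19/(8\sqrt2)<2$.
\end{proof}

\section{Proof of Theorem \ref{thm:limits}}\label{app:limits}
\begin{proof}[Proof of (a)]
Let $Z$ consist of the first $d$ coordinates of a vector in $\R^3$ with density proportional to $e^{-|z|}$. Its scale can be absorbed into $\Sigma_\pm$, so we do not normalize it. Then $p(t)=(1+|t|)e^{-|t|}/4$ and $\rho(t)=t/(1+|t|)$. Direct convolution gives
\[
(p*p)(t)=(15+15|t|+6t^2+|t|^3)\,e^{-|t|}/96.
\]
Since $p_\lambda(t)=2(p*p)(2t)$, we have $\rho_\lambda(t)/t\to4/5$ as $t\to0$, while $\rho(t)/t\to1$. Choose $m>0$ such that $\rho_\lambda<\rho$ on $(0,2m)$.

Take $x=\mu_\pm+Z$, with $|\mu_+-\mu_-|=2m$ and $\epsilon=0$. Nonconstant minimizers have margins $(m+t,m-t)$. The derivatives of the two objectives in $t$ have the signs of $H(t)-\log(\alpha/\beta)$ and $H_\lambda(t)-\log(\alpha/\beta)$, where
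\[
H(t)=\int_{m-t}^{m+t}\rho,\qquad H_\lambda(t)=\int_{m-t}^{m+t}\rho_\lambda.
\]
Here $H'(t)=\rho(t+m)-\rho(t-m)>0$, and likewise $H_\lambda'\ge0$. Choose $\alpha$ with $\log(\alpha/\beta)=H(m/2)$, so that $\fa$ has $t=m/2$. We have $H_\lambda(m/2)<H(m/2)<m$. Also $H_\lambda(t)\to4m$ as $t\to\infty$, because $\rho_\lambda(t)\to2$. So $\fm$ has a finite $t>m/2$, and both $\Delta$ and $R_{\max}$ increase.
\end{proof}

\begin{proof}[Proof of (b)]
We may assume $\alpha>\beta$. Let $J(a,c)=\alpha\Phi(-a)+\beta\Phi(-c)$. The mixed objective is $J(ta,tc)$, where $t=g^{-1/2}$ can be any number in $(1,\sqrt2]$. We first build an example in the plane of margins, and then realize it with Gaussian classes.

Fix $0<r<\beta/2$. The set $\{J<\beta/2\}$ lies in the open positive quadrant, where $J$ is strictly convex. For small $|u|$, let $P(u)$ be the pair of margins with risks $(r+\beta u,\,r-\alpha u)$. It has $J=r$ and disparity $|u|$. The tangent to $\{J=r\}$ at $P(u)$ bounds a half-plane
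\[
\mathcal{H}(u)=\{(a,c):\theta a+(1-\theta)c\le\ell\},\qquad0<\theta<1,
\]
on which $P(u)$ is the unique minimizer of $J$. The part of this half-plane in the closed positive quadrant is compact. Under small changes of $t$ from $1$ and of $\ell$, the minimizer of $J(ta,tc)$ therefore stays unique and moves continuously. By the envelope theorem,
\begin{align*}
\min_{\mathcal{H}(u)}J(ta,tc)&=r-(t-1)E(u)+o(t-1),\\
E(u)&=\alpha\,\eta(r+\beta u)+\beta\,\eta(r-\alpha u),
\end{align*}
where $\eta$ is defined by $\eta(\Phi(-x))=x\phi(x)$. Differentiating three times gives $\eta'''(\Phi(-x))=2(1+x^2)/\phi(x)^2>0$. By Taylor's theorem,
\[
E(-u)-E(u)=\tfrac13\alpha\beta(\alpha-\beta)\eta'''(r)\,u^3+O(u^5).
\]
So we can fix small $0<u<u'$ with $E(-u')>E(u)$.

Let $\mathcal{H}_1=\mathcal{H}(u)$ and $\mathcal{H}_2=\mathcal{H}(-u')$, with parameters $(\theta_i,\ell_i)$. For $t$ slightly above $1$, the mixed objective has a unique minimizer on $\mathcal{H}_1\cup\mathcal{H}_2$, as close to $P(-u')$ as we wish. Fix such a $t$ and then increase $\ell_1$ slightly. The mixed minimizer is unchanged, and $J$ now has a unique minimizer on the union, close to $P(u)$. Since $u'>u$ and $r+\alpha u'>r+\beta u$, the mixed minimizer has the larger disparity and the larger worst class risk.

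To realize this example, let $v_+=(\theta_1,\theta_2)^\top$ and $v_-=(1-\theta_1,1-\theta_2)^\top$, and set
\[
\Sigma_\pm=v_\pm v_\pm^\top+\epsilon^{-1}I,\quad\mu_+-\mu_-=(\ell_1+2\epsilon,\,\ell_2+2\epsilon)^\top.
\]
Use the $\ell_\infty$ norm, normalize $\|w\|_1=1$, and let $\epsilon\to\infty$. Equation \eqref{eq:line} becomes
\[
\sigma_+(w)a+\sigma_-(w)c=\sum_i\big(\ell_iw_i-4\epsilon\max(-w_i,0)\big).
\]
In the limit, the $i$th coordinate vector realizes every boundary point of $\mathcal{H}_i$. For either objective, the upper limit of the optimal value is thus at most the minimum over $\mathcal{H}_1\cup\mathcal{H}_2$, which is below $\beta/2$. So optimal classifiers are eventually nonconstant, with positive margins. The displayed equation then forces the negative parts of $w$ to vanish in the limit. Hence $\sigma_\pm(w)$ stay away from zero and the margins stay bounded. Every limit point satisfies $w\ge0$ and
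\[
\sum_iw_i\big(\theta_ia+(1-\theta_i)c-\ell_i\big)=0.
\]
Its margins therefore lie in $\mathcal{H}_1\cup\mathcal{H}_2$ and equal the unique minimizer there. Both strict inequalities thus hold for all large $\epsilon$.
\end{proof}

\begin{proof}[Proof of (c)]
Take $\epsilon=0$ and the classes $\mathcal{N}(0,I)$ and $\mathcal{N}(0,2I)$ for $y=+1$ and $y=-1$. When both covariances are multiplied by $g$, the Bayes rule outputs $+1$ exactly when $|x|^2/d<2g\log2$. On test data, $|x|^2/d$ tends in probability to $1$ and to $2$ in the two classes. For $g=1$ the threshold lies in $(1,2)$, so both risks tend to $0$. For $g=1/2$ it lies below $1$, so $R^{+1}\to1$ and $R^{-1}\to0$. For each $d$ these risks are continuous in the means, so the means may also be taken distinct.
\end{proof}

\end{document}
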